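# ADAPTING FOR HETEROSCEDASTICITY WITHOUT SYMMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Weighted M-estimators of a regression parameter are known to adapt for an unknown scale function when the errors are symmetric. We determine how much of this symmetry is needed when the log scale lies in a given Hölder ball of smoothness $s>0$ in $p$ variables. Under moment and smoothness conditions, and given an $N^{1/2}$-consistent starting value, it suffices that the first $\max\{1,\lfloor p/(2s)\rfloor\}$ scale derivatives of the expected estimating function vanish.

Suppose further that the scale may depend on all the predictors, that these have a bounded density on a cube, that the regression gradient is bounded and nonzero, and that the errors have smooth positive densities with all moments. Then the condition is also necessary, whatever the estimator. In this setting, for errors independent of the predictors, we find and attain the local asymptotic minimax bound, with the error density either known or unknown, unless $p/(2s)\in\{2,3,\dots\}$. The bound is a step function of $s$. It is the classical semiparametric bound for $s>p/4$, and it can jump at each of $p/4,p/6,p/8,\dots$.

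**Key Words and Phrases :** Heteroscedasticity, adaptation, asymmetric errors, M-estimator, jackknife, information bound.

## INTRODUCTION

This paper concerns the role of symmetry in the adaptation theorem of Carroll, Ruppert & Stefanski, referred to below as CRS. We observe $N$ independent copies of $(y,x)$, where

$$y=f(x,\beta)+\sigma(z)\,\xi . \tag{1.1}$$

Here $f$ is known, $\beta\in\mathbb R^q$, $z$ is a $p$ dimensional subvector of $x$, and $\sigma$ is unknown. The law of $\xi$ may depend on $x$. Location and scale are fixed by

$$E\{\Psi(\xi)\mid x\}=0,\qquad E\{\chi(|\xi|)\mid x\}=\chi(1), \tag{1.2}$$

where $\Psi$ is given and $\chi(t)$ is one of $t^2$, $t$ or $\log t$. Put

$$D=f_\beta(x,\beta)/\sigma(z),\qquad W_1=E\{DD^T\Psi^2(\xi)\},\qquad W_2=E\{DD^T\Psi'(\xi)\}.$$

When $\sigma$ is known, the weighted one-step M-estimator $T$ satisfies

$$N^{1/2}(T-\beta)=W_2^{-1}N^{-1/2}\sum_{i=1}^N D_i\Psi(\xi_i)+o_p(1), \tag{1.3}$$

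so its limit law is Normal$(0,W_2^{-1}W_1W_2^{-1})$. An estimator that does not use $\sigma$ is said to adapt if it has the same expansion.

Carroll (1982) and Robinson (1987) obtained adaptation for least squares. Theorem 2 of CRS extends it to general odd $\Psi$, provided that $\xi$ is symmetric given $x$. CRS point out that their theorem typically fails without symmetry. They leave open the problem of efficient estimation for an asymmetric error density, known or unknown.

The benefit of symmetry is that

$$m_x(u)=E\{\Psi(e^u\xi)\mid x\} \tag{1.4}$$

vanishes for every $u$, so that a wrong scale causes no bias. If $\log\sigma$ has smoothness $s$, we show that this can be replaced by

$$m_x'(0)=\dots=m_x^{(\kappa)}(0)=0\ \text{ a.s.},\qquad \kappa=\max\{1,\lfloor p/(2s)\rfloor\}. \tag{1.5}$$

For regular designs and error densities, with $z=x$, none of these $\kappa$ equations can be dropped. The smoothing rate assumed by CRS corresponds to $s=2$. In that case, for $p\le7$, (1.5) is the single equation $E\{\xi\Psi'(\xi)\mid x\}=0$.

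Bianco & Boente (2002) treat one-step estimators with a parametric scale. Severini & Wong (1992), Schick (1997) and Ai & Chen (2003) study efficient estimation when the nuisance function is sufficiently smooth. If $m_x'(0)=0$, the general theory of Chernozhukov et al. (2018) asks for a scale estimate with error $o(N^{-1/4})$, which means $s>p/2$.

The closest work concerns estimating functions whose first $k$ nuisance derivatives vanish in expectation. Waterman & Lindsay (1996) and Bonhomme, Jochmans & Weidner (2024) construct them by projection, and we use the same projected scores. Escanciano & Terschuur (2026) study the cost of imposing this property for $k=2$. Mackey, Syrgkanis & Zadik (2018) show that a nuisance error of $o(N^{-1/(2k+2)})$ is then enough. At the optimal smoothing rate $N^{-s/(2s+p)}$, this requires $ks>p/2$.

Our estimator needs only $(k+1)s>p/2$, which saves one equation whenever $s\le p/2$. Our lower bounds show that the remaining equations, and the information they cost, cannot be avoided by any method. The threshold $p/4$ is familiar from quadratic functionals (Bickel & Ritov, 1988; Robins et al., 2008), and Ritov & Bickel (1990) showed that information bounds need not be attainable. To our knowledge, the criterion (1.5) and the exact bounds for $s<p/4$ are new.

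Section 2 gives the estimator and the adaptation theorem, and section 3 the converse. Sections 4 and 5 treat efficiency for known and unknown error densities. The Appendix contains the proofs.

## SECTION 2 : The Estimator and the Main Result

Let $\|\theta\|_s$ be the Hölder norm on $\mathbb R^p$. It is the sum of the suprema of the derivatives of order at most $s_0=\lceil s\rceil-1$ and the $(s-s_0)$-Hölder constants of those of order $s_0$. For given $s$ and $L$ we assume

$$\theta=\log\sigma\in\Theta=\{\theta:\|\theta\|_s\le L\}.$$

The law of $(x,\xi)$ is held fixed, and $\beta$ lies in an open convex set. From now on, an estimator *adapts* if (1.3) holds along every sequence $\beta_N\to\beta$, $\theta_N\in\Theta$, with all quantities evaluated at $(\beta_N,\theta_N)$. Write $\mathcal U=[-2L-1,2L+1]$. The conditions are as follows.

**(A.1)** On the parameter set, $\|f_\beta\|+\|f_{\beta\beta}\|\le G(x)$, where $G\ge1$ is known and $EG^2<\infty$.

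**(A.2)** There is an estimator $\hat\beta_*$ with $N^{1/2}(\hat\beta_*-\beta_N)=O_p(1)$ along the sequences considered.

**(A.3)** Uniformly in $x$ and $|t|\le1$, each conditional moment of $|\chi(|\xi+t|)|$ is bounded, and $|E\{\chi(|\xi+t|)\mid x\}-\chi(1)|\le C|t|$.

**(A.4)** $\Psi$ is locally absolutely continuous, $\Psi'$ is almost surely continuous at $\xi$, and
$$E\Big[G^2\sup_{u\in\mathcal U,\ |t|\le1}(\Psi^2+|\Psi'|)\{e^u(\xi+t)\}\Big]<\infty .$$

**(A.5)** $m_x$ is infinitely differentiable on $\mathcal U$, and each derivative is bounded there uniformly in $x$.

**(A.6)** $W_2^{-1}$ is bounded for $\theta\in\Theta$ and regression parameters near $\beta$.

No density is required of $x$, and $\Psi$ need not be odd. For $\chi=\log$, (A.3) holds if the conditional densities are uniformly Lipschitz and have a bounded absolute moment of some positive order. Thus Cauchy tails are allowed. Conditions (A.5) and (1.5) are automatic for least squares, and for odd $\Psi$ with symmetric errors.

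The estimator combines severe undersmoothing, sample splitting (Schick, 1986; Newey & Robins, 2018) and the generalized jackknife (Schucany, Gray & Owen, 1971; Dhaene & Jochmans, 2015). Let $\alpha=\min(s/p,1/2)$, so that $(\kappa+1)\alpha>1/2$. Fix $\gamma>0$ and an integer $R$ with

$$8\gamma\le\alpha,\qquad (4\kappa+5)\gamma\le(\kappa+1)\alpha-\tfrac12,\qquad R\ge2+1/(2\gamma). \tag{2.1}$$

Set $M=\lceil N^\gamma\rceil$ and $n=RM^5$. Round $\hat\beta_*$ to a nearest point $b$ of $N^{-1/2}\mathbb Z^q$, and let $r_i=y_i-f(x_i,b)$.

*Grouping.* Delete the observations with $G(x_i)>M$. Tile $\mathbb R^p$ by the grid of cubes of side $h=1/\lfloor(N/M^6)^{1/p}\rfloor$. Within each cube, take the observations in index order and form groups of size $2n$, leaving out any incomplete group. Cut each group into two halves, and each half into $RM$ blocks of size $M^4$.

*Smoothing.* Take an observation $i$ and a block in the opposite half of its group. Let $(w_j)$ be the shortest vector, indexed by that block, such that $\sum w_j\pi(z_j)=\pi(z_i)$ for all polynomials $\pi$ of degree less than $s$. Put $U_i=1$ if, for all $RM$ blocks, this vector exists and $\sum w_j^2\le M^{-2}$. For all other observations put $U_i=0$.

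If $U_i=1$, each block gives a value $Y=\sum w_j\chi(|r_j|)$. For $l=1,\dots,R$, let $\chi(\hat\sigma_{il})$ be the average of the first $lM$ of these values, truncated to $[\chi(e^{-L-1}),\chi(e^{L+1})]$. When $s\le1$, these are ordinary local averages.

*Extrapolation.* Let $\lambda_l=(-1)^{R-l}l^R/\{l!(R-l)!\}$. Taking $R$th differences of powers gives

$$\sum_{l=1}^R\lambda_l=1,\qquad \sum_{l=1}^R\lambda_l\,l^{-j}=0\quad(1\le j<R). \tag{2.2}$$

With $d_i=f_\beta(x_i,b)$, define

$$\hat\beta=b+A_N^{-1}B_N, \tag{2.3}$$
$$A_N=\frac1N\sum_{i,l}U_i\lambda_l\frac{d_id_i^T}{\hat\sigma_{il}^2}\Psi'\Big(\frac{r_i}{\hat\sigma_{il}}\Big),\qquad B_N=\frac1N\sum_{i,l}U_i\lambda_l\frac{d_i}{\hat\sigma_{il}}\Psi\Big(\frac{r_i}{\hat\sigma_{il}}\Big).$$

If this is undefined, take $\hat\beta=b$.

**THEOREM 1 :** Assume (1.1), (1.2), (1.5) and (A.1)–(A.6). Then the estimator (2.3) adapts. □

For a given $\Psi$, (1.5) places finitely many linear constraints on each conditional error law, whereas symmetry places infinitely many. In other respects Theorem 1 does not contain Theorem 2 of CRS. It uses a particular smoother, a bounded scale and more moments of $\chi(|\xi|)$. We make no claim that the tuning in (2.1) is suitable for moderate samples.

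## SECTION 3 : Necessity of the Condition

In the rest of the paper we add the following conditions.

**(B.1)** $z=x$ has a bounded density on $[0,1]^p$, $G$ is constant, and $E(f_\beta f_\beta^T)$ is nonsingular.

**(B.2)** Given $x$, $\xi$ has a positive, infinitely differentiable density $\omega(t\mid x)$. Uniformly in $x$, each moment of $|\xi|$ is bounded, and each $t$-derivative of $\log\omega$ is bounded by a polynomial in $|t|$.

Fix any $\theta_0$ with $\|\theta_0\|_s<L$.

**THEOREM 2 :** Assume (1.1), (1.2), (A.1), (A.4)–(A.6), (B.1), (B.2), and $f_\beta(x,\beta)\ne0$ almost surely. If (1.5) fails, then no estimator satisfies (1.3) along all sequences $\theta_N\in\Theta$ converging uniformly to $\theta_0$. This holds even if the law of $(x,\xi)$ is known. □

An adaptive estimator itself satisfies (A.2), so the two theorems give a characterization.

**COROLLARY 1 :** Under the assumptions of Theorem 2 and (A.3), an adaptive estimator exists if and only if (A.2) and (1.5) hold. □

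The proof uses scale functions that fluctuate by $\rho\approx N^{-s/p}$ between neighboring design points. The errors then resemble a scale mixture. The $j$th moment of the mixing law acts as a further nuisance parameter when $\rho^j$ is at least of order $N^{-1/2}$, that is, when $js\le p/2$. The device of priors with matched moments comes from Lepski, Nemirovski & Spokoiny (1999) and Wang, Brown, Cai & Levine (2008).

## SECTION 4 : Information Bounds for a Known Error Density

Now let $\xi$ be independent of $x$, with density $\omega$ and $E\xi^2=1$, and take $\chi(t)=t^2$. No $\Psi$ is prescribed. Define

$$\ell=-\omega'/\omega,\qquad S_j(t)=\frac{\partial^j}{\partial u^j}\frac{e^{-u}\omega(e^{-u}t)}{\omega(t)}\Big|_{u=0}.$$

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\omega)$. By (B.2), for $\phi$ of polynomial growth,

$$\langle\phi,S_j\rangle=(d/du)^jE\phi(e^u\xi)\big|_{u=0}. \tag{4.1}$$

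Taking $\phi(t)=|t|^a$, $a>0$, shows that the $S_j$ are linearly independent.

Let $\ell_k$ be the residual of $\ell$ after projection on $S_1,\dots,S_k$, and put $\mathcal I_k=E\ell_k^2(\xi)$. The indicator of $(0,\infty)$ is orthogonal to every $S_j$ but has inner product $\omega(0)$ with $\ell$. Hence $\mathcal I_0\ge\mathcal I_1\ge\cdots$ are all positive.

Let $\mathcal N_N$ consist of the $(\beta',\theta)$ with
$$\|\beta'-\beta\|\le N^{-1/4},\qquad \theta\in\Theta,\qquad \sup|\theta-\theta_0|\le1/\log N.$$
Let $\mathcal L\ge0$ be bounded, continuous and even, with convex sublevel sets. We call $I$ the *attainable information* if, for every such $\mathcal L$,

$$\lim_{N\to\infty}\ \inf_T\ \sup_{\mathcal N_N}E\,\mathcal L\{N^{1/2}(T-\beta')\}=E\,\mathcal L\{\text{Normal}(0,I^{-1})\}. \tag{4.2}$$

In the next two theorems, $D$ is evaluated at $(\beta,\theta_0)$.

**THEOREM 3 :** Assume (A.1), (A.2), (B.1) and (B.2), with $\omega$ known and $p/(2s)\notin\{2,3,\dots\}$. The attainable information is

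$$I=\mathcal I_\kappa\,E(DD^T). \tag{4.3}$$

The estimator (2.3) with $\Psi=\ell_\kappa$ attains the limit in (4.2). □

A known scale gives $\mathcal I_0$ in place of $\mathcal I_\kappa$, and the usual tangent space calculation gives $\mathcal I_1$ for every $s$. If $\omega$ is symmetric, all the $\mathcal I_k$ coincide, in agreement with section 5 of CRS.

Without symmetry, every step can occur. Let $\varphi$ be the standard normal density and $\omega=\varphi(1+\eta g)$, where $\eta$ is small, $g\in C_c^\infty$ is odd and $\int tg\varphi=0$. By (4.1), $\xi$ is orthogonal to each $S_j$, so $\langle\ell,S_j\rangle=-\eta\int g'S_j\varphi$. At $\eta=0$, $S_1,\dots,S_k$ span the same space as the Hermite polynomials $He_2,He_4,\dots,He_{2k}$. Gram–Schmidt and integration by parts now give

$$\mathcal I_{k-1}-\mathcal I_k=\frac{\eta^2}{(2k)!}\Big(\int g\,He_{2k+1}\,\varphi\Big)^2+O(|\eta|^3).$$

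Thus any finite number of the steps can be made strictly positive at once.

## SECTION 5 : Information Bounds for an Unknown Error Density

Suppose now that $\omega$ is unknown, apart from having mean zero and variance one. Enlarge $\mathcal N_N$ by allowing all densities $\tilde\omega$ with these two moments and $\sup|\tilde\omega/\omega-1|\le N^{-1/4}$. In linear regression, least squares satisfies (A.2) on this set.

Reserve the first $N_0=\lceil N/\log N\rceil$ observations. Apply the grouping and smoothing of section 2 separately to these and to the remaining $N_1$, with the same $b$. For a function $\phi$, write
$$\phi_{[i]}=U_i\sum_l\lambda_l\phi(r_i/\hat\sigma_{il}),$$
and let $\hat E\phi$ be the average of $\phi_{[i]}$ over the reserved observations. Put $\mathcal D\phi(t)=t\phi'(t)$.

Fix $\phi_1,\phi_2,\ldots\in C_c^\infty(\mathbb R)$ whose span is uniformly dense in $C_0(\mathbb R)$. Let $J_N\to\infty$ so slowly that, with $R'=2R+\kappa+2$,
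$$J_N+\max_{j\le J_N,\ k\le R'}\ \sup_t\,(1+|t|)^{R'}|\phi_j^{(k)}(t)|=O(\log N).$$
Let $\mathcal V_N=\{\sum_{j\le J_N}c_j\phi_j:|c_j|\le J_N\}$. We use the score estimation criterion of Cox (1985) with added constraints:

$$\hat\Psi\ \text{ minimizes }\ \hat E(\phi^2-2\phi')\ \text{ over }\phi\in\mathcal V_N\ \text{ subject to }\ \hat E\,\mathcal D^j\phi=0,\ \ 1\le j\le\kappa. \tag{5.1}$$

The feasible set is compact and contains zero.

Let $\tilde\sigma^2(x)$ be the average of the reserved $r_i^2$ in the grid cube of side $1/\lceil\log N\rceil$ containing $x$, or one if there are none. Truncate $\tilde\sigma$ to $[e^{-L-1},e^{L+1}]$. With sums over the remaining observations, define $\hat D_i=d_i/\tilde\sigma(x_i)$, $\bar D=\sum U_i\hat D_i/\sum U_i$, and

$$\tilde\beta=b+\tilde A^{-1}\tilde B, \tag{5.2}$$
$$\tilde A=(\hat E\hat\Psi')\frac1{N_1}\sum(\hat D_i-\bar D)(\hat D_i-\bar D)^T+\bar D\bar D^T,$$
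$$\tilde B=\frac1{N_1}\sum\Big\{(\hat D_i-\bar D)\hat\Psi_{[i]}+\bar D\frac{r_i}{\tilde\sigma(x_i)}\Big\}.$$

**THEOREM 4 :** In the model of this section, assume (A.1), (A.2), (B.1), (B.2) and $p/(2s)\notin\{2,3,\dots\}$. The attainable information is

$$I=\mathcal I_\kappa\operatorname{Cov}(D)+(ED)(ED)^T. \tag{5.3}$$

The estimator (5.2) attains the limit in (4.2). □

The gain over generalized least squares is therefore $(\mathcal I_\kappa-1)\operatorname{Cov}(D)$.

At the excluded values of $p/(2s)$, our proofs give the upper risk bounds of Theorems 3 and 4 with $\mathcal I_\kappa$ and the lower bounds with $\mathcal I_{\kappa-1}$. We have not determined the exact risk there. Theorems 1 and 2 have no excluded values.

## REFERENCES

Ai, C. & Chen, X. (2003). Efficient estimation of models with conditional moment restrictions containing unknown functions. *Econometrica* 71, 1795-1843.

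Bianco, A. & Boente, G. (2002). On the asymptotic behavior of one-step estimates in heteroscedastic regression models. *Statistics & Probability Letters* 60, 33-47.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647-671.

Bickel, P. J. & Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50, 381-393.

Bonhomme, S., Jochmans, K. & Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem. Preprint.

Carroll, R. J. (1982). Adapting for heteroscedasticity in linear models. *Annals of Statistics* 10, 1224-1233.

Carroll, R. J., Ruppert, D. & Stefanski, L. A. Adapting for heteroscedasticity in regression models. Manuscript.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. & Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1-C68.

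Cox, D. D. (1985). A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Annals of the Institute of Statistical Mathematics* 37, 271-288.

Dhaene, G. & Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies* 82, 991-1030.

Escanciano, J. C. & Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221-253.

Mackey, L., Syrgkanis, V. & Zadik, I. (2018). Orthogonal machine learning: power and limitations. *Proceedings of the 35th International Conference on Machine Learning*.

Newey, W. K. & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. Preprint.

Ritov, Y. & Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Annals of Statistics* 18, 925-938.

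Robins, J., Li, L., Tchetgen, E. & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335-421.

Robinson, P. M. (1987). Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form. *Econometrica* 55, 875-891.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics* 14, 1139-1151.

Schick, A. (1997). Efficient estimates in linear and nonlinear regression with heteroscedastic errors. *Journal of Statistical Planning and Inference* 58, 371-387.

Schucany, W. R., Gray, H. L. & Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association* 66, 524-533.

Severini, T. A. & Wong, W. H. (1992). Profile likelihood and conditionally parametric models. *Annals of Statistics* 20, 1768-1802.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

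Wang, L., Brown, L. D., Cai, T. T. & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics* 36, 646-664.

Waterman, R. P. & Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. *Biometrika* 83, 1-13.

## Appendix

The first two propositions serve the upper bounds. We work along a sequence of parameters and drop the subscript $N$ from them.

With probability arbitrarily close to one, $b$ is one of a bounded number of grid points within $O(N^{-1/2})$ of $\beta$. As in Bickel (1982), we may therefore take $b=\beta+\Delta$ with $\Delta=O(N^{-1/2})$ nonrandom. Then

$$r_i=\sigma(z_i)(\xi_i+t_i),\qquad t_i=-D_i^T\Delta+O\{G(x_i)/N\}.$$

Put $\delta=M^4N^{-\alpha}$. The choice of $h$ and (2.1) give

$$Mh^s+M^{5/2}N^{-1/2}=O(\delta),\qquad \delta=O(M^{-4}),\qquad \delta^{\kappa+1}+M^{1-R}=O(M^{-1}N^{-1/2}). \tag{6.1}$$

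The *label* of an observation is its cube, or the fact that it was deleted. Let $P_*$ and $E_*$ be conditional on all the labels. Under $P_*$ the groups are fixed, and the observations are independent and identically distributed within each cube.

Let $u_{il}=\log\{\sigma(z_i)/\hat\sigma_{il}\}\in\mathcal U$. For $F$ on $\mathcal U$, let $\|F\|$ be the largest supremum of its derivatives of orders $0,\dots,2R$.

**PROPOSITION 1 :**

(a) $N^{-1}\sum P(U_i=0)\to0$. Under (B.1), $N^{-1}\sum P_*(U_i=0)\le C/M$.

(b) $E_*(u_{il}^4\mid x_i,U_i=1)\le CM^{-6}$.

(c) There is a nonrandom function $\bar u$ with $|\bar u|\le C\delta$ such that, for every $F$,
$$\Big|E_*\Big\{\sum_l\lambda_lF(u_{il})\Bigm|x_i,U_i=1\Big\}-F\{\bar u(x_i)\}\Big|\le C\|F\|M^{-R}.$$

**Proof :** We have $P(G>M)\to0$. Any fixed bounded set of $z$'s contains $O(nh^{-p})=O(N/M)$ members of incomplete groups. Hence the expected fraction of ungrouped observations tends to zero, and under (B.1) the fraction is at most $C/M$.

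Consider polynomial least squares on the $M^4+1$ exchangeable points consisting of $z_i$ and one block. The leverage of $z_i$ is $\sum w_j^2/(1+\sum w_j^2)$ if $(w_j)$ exists, and one otherwise. The leverages sum to at most the dimension of the polynomial space, so this leverage has mean $O(M^{-4})$. By Markov's inequality, a block fails with probability $O(M^{-2})$. Summing over the $RM$ blocks proves (a).

Now condition on $x_i$ and $U_i=1$. This imposes the same restriction separately on each block, so the values $Y$ remain independent and identically distributed. Also $\sum|w_j|\le M$.

Within a cube, $\chi(\sigma)$ differs by $O(h^s)$ from a polynomial of degree less than $s$. By (A.3),
$$E\{\chi(|r_j|)\mid x_j\}=\chi\{\sigma(z_j)\}+O(MN^{-1/2}).$$
Given all the predictors, $Y$ therefore has mean $\chi\{\sigma(z_i)\}+O(\delta)$. Its centered $L^{2R}$ norm is $O(M^{-1})$, by the Marcinkiewicz–Zygmund inequality.

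Let $\mu=E_*(Y\mid x_i,U_i=1)$, and let $\bar Y_l$ be the average of $lM$ values. Since $\delta=O(M^{-1})$, a second use of that inequality gives

$$\mu=\chi\{\sigma(z_i)\}+O(\delta),\qquad \|\bar Y_l-\mu\|_{L^{2R}}=O(M^{-3/2}). \tag{6.2}$$

We can write $u_{il}=\Gamma(\bar Y_l)$, where $\Gamma$ is bounded and Lipschitz, vanishes at $\chi\{\sigma(z_i)\}$, and is smooth on a neighborhood of that point of fixed radius. This proves (b).

Set $\bar u(x_i)=\Gamma(\mu)$, and expand $F\circ\Gamma$ about $\mu$ to degree $2R-1$. The remainder at $y$ is at most $C\|F\||y-\mu|^{2R}$. This follows from Taylor's theorem near $\mu$, and from boundedness elsewhere.

For $1\le j<2R$, the $j$th moment of $\bar Y_l-\mu$ is a polynomial in $(lM)^{-1}$. It has no constant term, and its coefficients are bounded and free of $l$. By (2.2) the powers below $R$ cancel. Together with (6.2), this proves (c). □

For a function $H(x,\xi,u)$ write $[H]_i=U_i\sum_l\lambda_lH(x_i,\xi_i,u_{il})$. Define the subprobability measure $\nu=N^{-1}\sum P_*(U_i=1,\ x_i\in\cdot)$.

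**PROPOSITION 2 :** Let $F_x(u)=E\{H(x,\xi,u)\mid x\}$. Then
$$E_*\Big|\frac1N\sum[H]_i-\int F_x\{\bar u(x)\}\,\nu(dx)\Big|^2\le\frac C{N^2}\sum E_*\big([H]_i^2+n[F]_i^2\big)+CM^{-2R}\sup_x\|F_x\|^2.$$
The supremum is over $G(x)\le M$.

**Proof :** Given $x_i$, the error $\xi_i$ is independent of $U_i$ and the $u_{il}$. Thus $E_*[H]_i=E_*[F]_i$, and Proposition 1(c) bounds the bias.

Given one half of a group, the terms from the other half are independent, and $[H]_i$ and $[F]_i$ have the same conditional mean. The variance of their sum is thus at most $\sum E_*[H]_i^2+n\sum E_*[F]_i^2$. The variance for a group is at most twice the total for its halves, and the groups are independent. □

**Proof of THEOREM 1 :** Put $\tilde D_i=d_i/\sigma(z_i)$. For a uniformly chosen index $i$, the pair $(x_i,\xi_i)$ has a fixed law. By Proposition 1, $U_i\to1$ and $u_{il}\to0$ in probability. When $U_i=1$, we have $t_i=O(MN^{-1/2})$. So (A.4), (2.2) and dominated convergence give, uniformly in $0\le v\le1$,

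$$\frac1N\sum E\Big\{G^2(x_i)\big|[e^{2u}\Psi'(e^u(\xi+vt_i))]_i-\Psi'(\xi_i)\big|\Big\}\to0 .$$

It follows that $A_N=W_2+o_p(1)$. Integrating over $v$ also gives

$$B_N=\frac1N\sum\tilde D_i[e^u\Psi(e^u\xi)]_i-W_2\Delta+o_p(N^{-1/2}). \tag{6.3}$$

Apply Proposition 2 to each coordinate of $H=\tilde D\{e^u\Psi(e^u\xi)-\Psi(\xi)\}$. The same dominated convergence argument shows that $N^{-1}\sum E[H]_i^2\to0$.

Here $F_x(u)=\tilde De^um_x(u)$. By (1.2), (1.5) and (A.5), we have $|F_x(u)|\le CG(x)|u|^{\kappa+1}$ and $\|F_x\|\le CG(x)$. Since $\kappa\ge1$, Proposition 1(b) yields
$$N^{-1}\sum nE[F]_i^2=O(nM^{-6})=O(M^{-1}).$$
The integral in Proposition 2 is $O_p(\delta^{\kappa+1})$. By (6.1), therefore, $N^{-1}\sum[H]_i=o_p(N^{-1/2})$.

Finally, the $U_i$ depend only on the predictors. Given these, the terms of $N^{-1/2}\sum(U_i\tilde D_i-D_i)\Psi(\xi_i)$ are independent with mean zero, and the second moment of the sum tends to zero. Hence
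$$B_N=N^{-1}\sum D_i\Psi(\xi_i)-W_2\Delta+o_p(N^{-1/2}).$$
Substitution in (2.3) gives (1.3). □

We turn to the lower bounds. Here $\beta$ is fixed and $D$ is evaluated at $(\beta,\theta_0)$. If the error law depends on $x$, then $\ell$ and $S_j$ are formed from $\omega(\cdot\mid x)$.

Divide $[0,1]^p$ into cubes $c$ with centers $x_c$ and a new side length $h$, where $N\le h^{-p}\le N^2$. Let $K\not\equiv0$ be smooth, with $0\le K\le1$ and support inside the open unit cube. Let $K_N$ consist of a rescaled copy of $K$ on each cube. For integrable $\phi$, approximation by continuous functions shows that

$$\int\phi K_N^j\to\int\phi\cdot\int K^j, \tag{6.4}$$

the integrals being over the unit cube.

Fix $k\ge1$, $\tau\in\mathbb R^q$ and $a_1,\dots,a_k\in C_c^\infty(\mathbb R^p)$. Fix also $g\in C_c^\infty(\mathbb R)$ with $E\{g(\xi)\mid x\}=0$. Choose polynomials $P_j$ with
$$\tfrac12\int_{-1}^1\zeta^iP_j(\zeta)\,d\zeta=1(i=j),\qquad 0\le i\le k.$$

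Let $Q_N$ be the law of the data when the regression parameter is $\beta+N^{-1/2}\tau$, the error density is $\omega(1+N^{-1/2}g)$, and

$$\theta(x)=\theta_0(x)+N^{-1/2}a_1(x)+\rho\,\zeta_cK_N(x),\qquad x\in c. \tag{6.5}$$

The $\zeta_c$ are independent and unobserved, with densities

$$\pi_c(\zeta)=\tfrac12\Big\{1+N^{-1/2}\sum_{j=2}^kj!\,\rho^{-j}a_j(x_c)P_j(\zeta)\Big\},\qquad|\zeta|\le1. \tag{6.6}$$

If $k=1$, take $\rho=0$. Otherwise we require that $\rho$ be bounded by a negative power of $N$ and that (6.6) be positive. The last term of (6.5) has Hölder norm at most $C\rho h^{-s}$. Let $Q_N^0$ be the law with $\tau$, $g$ and all the $a_j$ equal to zero, and the same $\rho$.

**PROPOSITION 3 :** (a) $Q_N$ is contiguous to $Q_N^0$.

(b) Suppose that $Nh^p\to0$ and that $g$ and the $a_j$ depend linearly on $\tau$. With $v$ uniform on the unit cube and independent of $(x,\xi)$, define $V$ by
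$$\tau^TV=\tau^TD\,\ell(\xi)+a_1(x)S_1(\xi)+\sum_{j=2}^ka_j(x)K^j(v)S_j(\xi)+g(\xi).$$
Put $J=E(VV^T)$. Then, under $Q_N^0$,

$$\log(dQ_N/dQ_N^0)=\tau^TZ_N-\tfrac12\tau^TJ\tau+o_p(1),\qquad Z_N\Rightarrow\text{Normal}(0,J). \tag{6.7}$$

**Proof :** Let $n_c$ be the number of observations in $c$. It is binomial with mean $O(Nh^p)=O(1)$. Thus $\max n_c\le\log N$ with probability tending to one, and for each $j\ge1$,

$$\sum_cEn_c^j=O(N),\qquad\sum_cE\{n_c^j1(n_c\ge2)\}=O(N^2h^p). \tag{6.8}$$

Condition on a design with $\max n_c\le\log N$. The cubes are independent under both laws, and at most $N$ are occupied. Write $E_0$ for conditional expectation under $Q_N^0$.

Put $\tilde\xi_i=\{y_i-f(x_i,\beta)\}e^{-\theta_0(x_i)}$, and let $\mathcal A_c$ be the event that $|\tilde\xi_i|\le N^\eta$ for all $i\in c$. For any $\eta>0$, its complement has probability $O(N^{-2})$ under both laws.

Let $\Pi_0(w)$ and $\Pi(w)$ be the joint densities of the $\tilde\xi_i$ in $c$ given $\rho\zeta_c=w$, under $Q_N^0$ and $Q_N$ respectively, each divided by $\prod_{i\in c}\omega(\tilde\xi_i\mid x_i)$. On $\mathcal A_c$, for $|w|\le\rho$, (B.2) and Taylor's theorem give

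$$\Pi_0(w)=1+O(\epsilon_N),\qquad |\Pi_0^{(j)}(w)|\le N^{C\eta}\quad(j\le k+1),$$
$$\Pi(w)-\Pi_0(w)=N^{-1/2}\Big\{\sum_{i\in c}\big(\tau^TD_i\ell+a_1(x_i)S_1+g\big)(\tilde\xi_i)+O(\epsilon_N)\Big\}.$$

Here $\epsilon_N=(\rho+N^{-1/2})N^{C\eta}$, where $C$ is free of $\eta$ and may be increased below. Expanding $\Pi_0$ to degree $k$ and using (6.6),

$$\int\Pi_0(\rho\zeta)\{\pi_c(\zeta)-\tfrac12\}\,d\zeta=N^{-1/2}\Big\{\sum_{j=2}^ka_j(x_c)\Pi_0^{(j)}(0)+O(\epsilon_N)\Big\}.$$

Let $V_c$ be the total of the two sums in braces. The likelihood ratio $1+X_c$ for the cube then satisfies

$$X_c=N^{-1/2}\{V_c+O(\epsilon_N)\}\quad\text{on }\mathcal A_c.$$

Choose $\eta$ so that $\epsilon_N\to0$, and let $X_c'=X_c1_{\mathcal A_c}$. Then $\max|X_c'|\to0$, and $E_0V_c^4\le Cn_c^{4k}$ by (B.2). Moreover,

$$E_0X_c'=O(N^{-2}),\qquad\sum_cE_0(X_c'-N^{-1/2}V_c)^2\to0. \tag{6.9}$$

The first relation holds because $E_0X_c'$ is the difference of the two probabilities of $\mathcal A_c$.

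On $\bigcap\mathcal A_c$, the full likelihood ratio has conditional second moment at most $\prod(1+2E_0X_c'+E_0X_c'^2)$. This is $O_p(1)$ by (6.8) and (6.9). As $Q_N(\bigcap\mathcal A_c)\to1$, Cauchy–Schwarz gives (a).

Expanding the logarithm, and using (6.9) and Chebyshev's inequality,
$$\log(dQ_N/dQ_N^0)=N^{-1/2}\sum(V_c-E_0V_c)-(2N)^{-1}\sum E_0V_c^2+o_p(1).$$
If $Nh^p\to0$, cubes with $n_c\ge2$ are negligible by (6.8). For a cube containing only observation $i$, we have $\Pi_0^{(j)}(0)=K_N^j(x_i)S_j(\tilde\xi_i)$. Under $Q_N^0$, $\tilde\xi_i=e^{O(\rho)}\xi_i$. Hence $E_0V_c\to0$ uniformly over such cubes, and by (6.4), $N^{-1}\sum E_0V_c^2\to\tau^TJ\tau$ in probability. Lyapunov's theorem proves (b). □

**Proof of THEOREM 2 :** Let $j$ be the least index for which $m_x^{(j)}(0)$ is not almost surely zero, so $1\le j\le\kappa$. Since $D\ne0$, there is $a\in C_c^\infty$ with $E\{aDm_x^{(j)}(0)\}\ne0$. Take $k=j$, $h=1/\lceil N^{1/p}\rceil$ and $a_j=a$. Set $\tau$, $g$ and the other $a_i$ to zero.

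If $j\ge2$, take $\rho=c_0N^{-1/(2j)}$. Because $js\le p/2$, a small $c_0$ puts every function (6.5) in $\Theta$. Multiplying $a$ by a small constant then makes (6.6) positive.

In all cases $\tilde\xi_i=e^{u_i}\xi_i$, where $u_i=\theta(x_i)-\theta_0(x_i)=O(N^{-1/(2j)})$.

Suppose that $T$ satisfies (1.3) along all the stated sequences. The remainder is then uniformly $o_p(1)$ over the functions (6.5). With $W_2$ evaluated at $\theta_0$, consider the statistic
$$Z=N^{-1/2}\sum D_i\Psi(\tilde\xi_i)-W_2N^{1/2}(T-\beta).$$
Under both $Q_N$ and $Q_N^0$,
$$Z=N^{-1/2}\sum D_i\{\Psi(e^{u_i}\xi_i)-\Psi(\xi_i)\}+o_p(1)=N^{-1/2}\sum D_im_{x_i}(u_i)+o_p(1).$$
The second equality follows from (A.4) by computing the variance given $\theta$ and the design.

Since $m_{x_i}(u_i)=O(N^{-1/2})$, the last normalized sum has variance $O(N^{-2}\sum n_c^2)=o_p(1)$ given the design. Let $\mu_N$ and $\mu_N^0$ be its conditional means under the two laws. By (6.5) and (6.6),
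$$\mu_N-\mu_N^0=\frac1N\sum D_i\,a(x_i)K_N^j(x_i)\,m_{x_i}^{(j)}(0)+o(1),$$
where the factor $K_N^j$ is absent if $j=1$. By (6.4) this has a nonzero limit in probability.

So $Z-\mu_N^0$ tends to zero under $Q_N^0$ and to a nonzero vector under $Q_N$. This contradicts Proposition 3(a). □

**Proof of the lower bounds in THEOREMS 3 and 4 :** We use the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) in the following form. If (6.7) holds for every $\tau$ and $J$ is nonsingular, then for any statistics $T_N$,
$$\sup_{\mathcal T\text{ finite}}\ \liminf_N\ \max_{\tau\in\mathcal T}E_\tau\mathcal L(T_N-\tau)\ge E\,\mathcal L\{\text{Normal}(0,J^{-1})\}.$$

Take $k=\kappa$ and $h=1/\lceil(N\log N)^{1/p}\rceil$. If $\kappa\ge2$, take $\rho=N^{-1/(2\kappa)}\log N$. In that case $\kappa s<p/2$, so $\rho h^{-s}\to0$, while $N^{-1/2}\rho^{-\kappa}\to0$. In Theorem 3 take $g=0$. In Theorem 4 take $g$ orthogonal to $1,\xi,\xi^2$.

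For each $\tau$ and large $N$, $Q_N$ is then a mixture of laws in $\mathcal N_N$ that share the parameter $\beta+N^{-1/2}\tau$. It therefore suffices to make $J$ arbitrarily close to $I$.

Smooth functions are dense in $L^2$ of the design, and $K$ can equal one on all but an arbitrarily small part of the cube. Thus $V$ can approximate in $L^2$ any function
$$D\ell+\sum_{j\le\kappa}c_j(x)S_j$$
with square integrable vector coefficients $c_j$. One such function is $D\ell_\kappa$, whose covariance is (4.3).

In Theorem 4 we may also add any square integrable vector function of $\xi$ orthogonal to $1,\xi,\xi^2$. This is because a dense subspace has dense intersection with every closed subspace of finite codimension. Integration by parts shows that
$$g_0=\ell-\xi+\tfrac12(E\xi^3)S_1$$
has this orthogonality. Hence $V$ can approximate
$$D\ell-(D-ED)(\ell-\ell_\kappa)-(ED)(\ell-\xi)=(D-ED)\ell_\kappa+(ED)\xi,$$
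whose covariance is (5.3). □

**Proof of the upper bound in THEOREM 3 :** The function $\ell_\kappa$ is smooth, has derivatives of polynomial growth, and has mean zero. By (4.1) it satisfies (1.5). Conditions (A.3)–(A.5) follow from (B.2).

Since $E\ell_\kappa'(\xi)=\langle\ell_\kappa,\ell\rangle=\mathcal I_\kappa$, we have $W_1=W_2=\mathcal I_\kappa E(DD^T)$, and (A.6) holds. Theorem 1 and Lindeberg's theorem give the limit Normal$(0,I^{-1})$ along every sequence in $\mathcal N_N$. □

**Proof of the upper bound in THEOREM 4 :** Take any sequence in $\mathcal N_N$, with error densities $\omega_N$ and expectations $E_N$, and again treat $b$ as nonrandom. Propositions 1 and 2 hold uniformly, because $\omega_N\le2\omega$.

Write $X\lesssim Y$ if $|X|\le Y(\log N)^C$ with probability tending to one. The values of $M$ and $\delta$ for the two subsamples agree with those for $N$ up to such logarithmic factors.

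*Step 1: the constraints.* Let $\phi$ be $\psi^2$, $\psi'$ or $\mathcal D^j\psi$, where $\psi\in\mathcal V_N$ and $j\le\kappa$. Removing $t_i$ from $\phi_{[i]}$ changes it by $\lesssim N^{-1/2}$. Proposition 2, applied to the reserved observations, gives

$$\hat E\phi-\int E_N\phi(e^{\bar u(x)}\xi)\,\nu(dx)\lesssim M^{5/2}N^{-1/2}. \tag{6.10}$$

The measure $\nu$ does not depend on $\phi$, and its mass differs from one by $\lesssim M^{-1}$. The bound is uniform in $\psi$. Indeed, each $\phi$ is a combination of $O(J_N^2)$ nonrandom functions, with coefficients $O(J_N^2)$.

Put $m(u)=E_N\hat\Psi(e^u\xi)$, with $\hat\Psi$ held fixed. Then $m^{(j)}(u)=E_N(\mathcal D^j\hat\Psi)(e^u\xi)$. By (5.1), (6.10) and Taylor's theorem,
$$m^{(j)}(0)\lesssim\sum_{i=j+1}^\kappa\delta^{i-j}|m^{(i)}(0)|+\delta^{\kappa+1-j}+M^{5/2}N^{-1/2},\qquad 1\le j\le\kappa.$$
Downward induction on $j$ gives $m^{(j)}(0)\lesssim\delta^{\kappa+1-j}+M^{5/2}N^{-1/2}$. With (6.1), this implies

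$$\sup_{|u|\le C\delta}|m(u)-m(0)|\lesssim M^{-1}N^{-1/2},\qquad m(u)-m(0)\lesssim\delta|u|+u^2\ \text{ on }\mathcal U. \tag{6.11}$$

*Step 2: consistency.* Norms in this step are those of $L^2(\omega)$. By (6.10) and $\sup|\omega_N/\omega-1|\le N^{-1/4}$, uniformly on $\mathcal V_N$,
$$\hat E\psi^2=\|\psi\|^2+o_p(1),\qquad \hat E\psi'=\langle\psi,\ell\rangle+o_p(1),\qquad\hat E\mathcal D^j\psi=\langle\psi,S_j\rangle+o_p(1).$$

The span of the $\phi_j$ contains functions $\psi_0$ arbitrarily close to $\ell_\kappa$ and orthogonal to $S_1,\dots,S_\kappa$. It also contains $\psi_1,\dots,\psi_\kappa$ with $\langle\psi_i,S_j\rangle=1(i=j)$. Adding to $\psi_0$ a combination of these with $o_p(1)$ coefficients makes it feasible in (5.1), with probability tending to one. Therefore
$$\|\hat\Psi-\ell\|^2\le\|\ell_\kappa-\ell\|^2+o_p(1).$$

Also $\langle\hat\Psi,S_j\rangle=o_p(1)$ for $j\le\kappa$, so the left side equals $\|\hat\Psi-\ell_\kappa\|^2+\|\ell_\kappa-\ell\|^2+o_p(1)$. Thus $\|\hat\Psi-\ell_\kappa\|\to0$ and $\hat E\hat\Psi'\to\mathcal I_\kappa$ in probability.

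The cubes defining $\tilde\sigma$ that have probability below $N^{-1/2}$ carry total mass $o(1)$. On the others, Chebyshev's inequality and the equicontinuity of $\Theta$ apply. Hence $\tilde\sigma-\sigma\to0$ in $L^2$ of the design, in probability. It follows that $\bar D\to ED$ and $\tilde A\to I$ in probability.

*Step 3: the expansion.* Condition on the reserved observations. Since $\sum U_i(\hat D_i-\bar D)=0$ and $\sum\lambda_l=1$, we may replace $\hat\Psi$ in $\tilde B$ by $\Phi=\hat\Psi-m(0)$.

Let $w(x)$ be one or a coordinate of $\hat D$. Apply Proposition 2 to $H=w\{\Phi(e^u\xi)-\Phi(\xi)\}$. Proposition 1(b) and (6.11) give $E_*[H]_i^2\lesssim M^{-3}$ and $nE_*[F]_i^2\lesssim M^{-1}$. The integral is $\lesssim M^{-1}N^{-1/2}$. Hence the average of the $[H]_i$ is $o_p(N^{-1/2})$.

Now expand $\Phi_{[i]}$ to first order in $t_i$. The remainder is $\lesssim N^{-1}$. By Proposition 1, the coefficient of $t_i$ differs from $\Phi'(\xi_i)$ by $\lesssim M^{-1}$ in average absolute value. Consequently,
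$$\frac1{N_1}\sum w(x_i)\Phi_{[i]}=\frac1{N_1}\sum U_iw(x_i)\Phi(\xi_i)-\mathcal I_\kappa E(wD^T)\Delta+o_p(N^{-1/2}).$$

Compute variances given the predictors. By Step 2, in the sum on the right we may replace $U_i$ by one, $\hat D_i$ by $D_i$, and $\Phi$ by $\ell_\kappa-E_N\ell_\kappa$. In the same way, the average of $r_i/\tilde\sigma(x_i)$ is $N_1^{-1}\sum\xi_i-(ED)^T\Delta+o_p(N^{-1/2})$. Altogether,
$$\tilde B=\frac1{N_1}\sum\big[(D_i-ED)\{\ell_\kappa(\xi_i)-E_N\ell_\kappa\}+(ED)\xi_i\big]-I\Delta+o_p(N^{-1/2}).$$

Since $N_1/N\to1$ and $\tilde A\to I$, Lindeberg's theorem gives $N^{1/2}(\tilde\beta-\beta)\Rightarrow\text{Normal}(0,I^{-1})$ along the chosen sequence. The sequence was arbitrary, which proves the upper bound in (4.2). □
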